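# Exact Schedules for the Sub-Problem Quantum Alternating Operator Ansatz: Linear Depth per Instance, Exponential Depth for All Instances at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sub-Problem Quantum Alternating Operator Ansatz (SQAOA) is a variational algorithm for correlation clustering whose phase separator contains a local field with one weight per node. Its known guarantee is that, for each instance, suitable parameters yield an optimal clustering in the limit of infinite depth. We strengthen this guarantee in two ways, assuming that the weights are non-zero and have distinct absolute values. Firstly, every basis state on $n$ nodes can be prepared exactly at depth at most $3456n$, however close the weights are, and at depth $2n$ for the weights $1,\dots,n$. For almost all weights, exact preparation requires linear depth on some graphs. Secondly, we characterize the maps from instances with costs $\pm1$ to basis states that a single parameter sequence can realize. It follows that one sequence of depth $2^{O(n)}$, depending only on $n$ and the weights, solves all such instances on $n$ nodes with certainty. All results concern noiseless circuits with exact real parameters.

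## 1. Introduction

Variational quantum algorithms are meant for devices on which circuit depth is scarce. Their parameters are expensive to learn and are therefore often reused across instances. Two questions about any ansatz are thus how deep it must be to express an optimal solution, and whether its parameters must depend on the instance.

Naumann et al. (2025) introduce SQAOA, which builds a clustering one cluster at a time, using one qubit per node. Their main theorem (Theorem 5.5) states that the circuit of a sub-problem reaches every basis state as the depth tends to infinity, provided the node weights $w_u$ have distinct squares. The theorem gives no depth bound, and its parameters depend on the solution to be produced.

We address both points without changing the ansatz. Call weights *admissible* if they are non-zero and have distinct absolute values. We show:

- For admissible weights, every basis state is prepared exactly at depth at most $3456n$. For the weights $w_u=u$ used by Naumann et al., depth $2n$ suffices (Theorem 5.1).
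- For almost all weights, linear depth is necessary for exact preparation on some graphs. For $w_u=u$ and costs $\pm1$, some basis state requires depth $\Omega(n/\log n)$ on every graph (Theorem 5.3).
- For admissible weights and costs $\pm1$, one parameter sequence can prepare prescribed basis states on all instances simultaneously if and only if two explicit conditions hold (Theorem 5.4).
- For admissible weights, one parameter sequence of depth $2^{O(n)}$, used in every sub-problem, solves all instances with costs $\pm1$ on $n$ nodes with certainty (Theorem 5.6).

The first result determines the order of the worst-case depth, but its parameters still encode a solution. The last result exchanges the quantifiers: the parameters are fixed before the instance is known, and the circuit finds the solution. Neither gives an efficient algorithm for the NP-hard clustering problem.

## 2. Related Work

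The proof of Naumann et al. (2025) adapts the Lie-algebraic argument of Morales et al. (2020). Related controllability results exist for spins with distinct gyromagnetic ratios (Albertini & D'Alessandro, 2002) and for QAOA on almost all graphs (Mao et al., 2025).

That *some* finite depth suffices is not new. It follows from uniform finite generation of compact groups (D'Alessandro, 2002), or from Theorem IV.4 of Tsvelikhovskiy (2026). The latter work, which is closest to ours, also gives depth bounds near the identity, and global bounds for fully controllable sectors that grow with the dimension of the sector. These do not give a global bound linear in the number of qubits.

In the control literature, Gong & Choi (2023) implement arbitrary single-qubit gates in parallel with constantly many pulses, using individually tunable controls. For fixed inhomogeneities, Leu et al. (2023) note that their addressing scheme could extend to many ions with linearly many pulses. We know of no earlier proof of an exact linear bound that is uniform in the weights.

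Standard QAOA converges by an adiabatic argument (Binkowski et al., 2024). This does not settle the case of SQAOA, where the next cluster need not be a ground state of the current sub-problem. Herman et al. (2026) give instance-independent angles for specially constructed oracle problems. Our schedule covers all instances of the given problem.

We use several known techniques. Lemma 4.1 is a form of quantum signal processing (Pauly et al., 1991; Low et al., 2016; Gilyén et al., 2019), which Kol et al. (2026) and Marwaha (2026) apply to QAOA on rings. Isolating a coupling by refocusing is standard (Leung et al., 2000). Evaluating circuits by commutators is due to Barrington (1989), with a one-qubit version by Ablayev et al. (2005), and commutators play a similar role in ensemble control (Li & Khaneja, 2006). The symmetry between couplings $c$ and $-c$ appears in Albertini & D'Alessandro (2005). The halving recursion in Lemma 5.5 follows Gurevich & Shelah (1987).

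## 3. Preliminaries

**Schedules** Let $V=\{1,\dots,n\}$ with $n\ge2$. We describe a graph with costs by a real vector $c$ indexed by the pairs of nodes, with $c_{uv}=0$ for non-edges. Let
$$H_M=\sum_u X_u,\qquad H_c=\sum_{u<v}c_{uv}Z_uZ_v,\qquad H_w=\sum_u w_uZ_u .$$
A *schedule* of depth $p$ is a sequence of real triples $(\beta_j,\gamma_{1,j},\gamma_{2,j})_{j=1}^p$. It defines
$$U(c)=\prod_{j=1}^p e^{-i\beta_jH_M}\,e^{-i(\gamma_{1,j}H_c+\gamma_{2,j}H_w)},$$
where layer 1 acts first. It *prepares* $x\in\{0,1\}^V$ if $U(c)|+\rangle^{\otimes n}$ equals $|x\rangle$ up to a phase. Schedules can be concatenated, padded with trivial layers, and inverted at the cost of one additional layer.

A schedule is *local* if all $\gamma_{1,j}$ vanish. Its unitary then does not depend on $c$, and layer $j$ acts on qubit $u$ as $B(\beta_j)C(2\gamma_{2,j}w_u)$, where
$$B(\beta)=e^{-i\beta X},\qquad C(\varphi)=e^{-i\varphi Z/2}.$$

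**Correlation Clustering** The unweighted instances form the set $\mathcal C=\{0,\pm1\}^{\binom V2}$. The *components* of $c$ are those of the graph of its non-zero entries. We obtain $c^t$ from $c$ by setting all entries outside the component of node $t$ to zero.

For $A\subseteq V$, let $W(A)=\sum_{e\subseteq A}c_e$, and let $M(A)$ be the maximum of $\sum_iW(A_i)$ over all partitions $\{A_i\}$ of $A$, with $M(\emptyset)=0$. The number of agreements of a clustering $\{A_i\}$ is $\sum_iW(A_i)$ plus the number of negative edges. Hence, a clustering is optimal if and only if $\sum_iW(A_i)=M(V)$. Both $W$ and $M$ are additive over components.

**Sub-Problem Ansatz** SQAOA has $n-1$ sub-problems. Each applies a schedule to the graph induced by the undecided nodes, starting from $|+\rangle$ on their qubits, and measures. The nodes with outcome 0 form a new cluster. Nodes that are undecided at the end form a final cluster. The *depth* of SQAOA is the depth per sub-problem.

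Nucleus sampling does not change a deterministic outcome, so our positive results hold for every nucleus threshold. Our negative results refer to plain measurement.

## 4. Exact Schedules

In this section, we develop two tools: local schedules of linear depth, and rotations whose angles are functions of the instance. The lemmata are proved in Appendix A.

**Parallel Single-Qubit Gates** If $\gamma_2$ is constant, a local schedule evaluates one trigonometric polynomial at $n$ points.

**Lemma 4.1.** *(a) Let $f$ be a trigonometric polynomial of degree at most $k$ with real Fourier coefficients and $|f|\le1$. There are $\beta_0,\dots,\beta_{2k}$ such that, for all $\varphi$,*
$$\langle0|B(\beta_{2k})C(\varphi)\cdots B(\beta_1)C(\varphi)B(\beta_0)|0\rangle=f(\varphi).$$
*(b) Let $g$ be a real, odd trigonometric polynomial of degree at most $k$ with $|g|\le1$. There are $\beta_1,\dots,\beta_k$ such that, for all $\varphi$,*
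$$|\langle0|B(\beta_k)C(\varphi)\cdots B(\beta_1)C(\varphi)|+\rangle|^2=(1+g(\varphi))/2 .$$

The difficulty is that the points can be close together, so that no bounded polynomial of linear degree takes arbitrary values at all of them. The next lemma shows that more than half of the values can be chosen freely, while all others are exactly 1.

**Lemma 4.2.** *For admissible $w_1,\dots,w_m$, there are $\theta\in\mathbb R$ and $S\subseteq\{1,\dots,m\}$ with $|S|>m/2$ such that the following holds. For all real $(\alpha_u)_{u\in S}$, there is a trigonometric polynomial $f$ of degree at most $288m-3$, with real Fourier coefficients and $|f|\le1$, such that*
$$f(\theta w_u)=e^{-i\alpha_u}\ \text{ for } u\in S,\qquad f(\theta w_u)=1\ \text{ for } u\notin S .$$

**Proposition 4.3.** *For admissible $w$ and all $A_1,\dots,A_n\in SU(2)$, there is a local schedule of depth at most $3456n$ with $U=\bigotimes_uA_u$.*

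*Proof.* We use induction on the number $m$ of qubits, the case $m=0$ being trivial. Take $\theta$ and $S$ from Lemma 4.2. An element of $SU(2)$ whose upper left entry is $e^{-i\alpha}$ equals $e^{-i\alpha Z}$. Thus, Lemma 4.1(a) with $\gamma_2=\theta/2$ yields a local schedule of depth at most $576m-5$ that applies arbitrary $Z$-rotations on $S$ and the identity elsewhere.

Every element of $SU(2)$ has an Euler decomposition
$$e^{-i\alpha Z}\,B(-\pi/4)\,e^{-i\alpha'Z}\,B(\pi/4)\,e^{-i\alpha''Z}.$$
Three such schedules and two mixer layers therefore apply arbitrary elements of $SU(2)$ on $S$, and the identity elsewhere, at depth at most $1728m$.

By induction, a local schedule of depth at most $3456\cdot m/2$ applies $A_u$ to every $u\notin S$. It applies some $A'_u\in SU(2)$ to each $u\in S$. We follow it by the schedule that applies $A_u(A'_u)^{-1}$ on $S$. The total depth is at most $3456m$. $\square$

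**Instance-Dependent Rotations** For the rest of this section, $w$ is admissible. The *support* of a Pauli string is the set of qubits on which it is not the identity.

**Definition 4.4.** Let $a\colon\mathcal C\to\mathbb R$ and $\emptyset\ne S\subseteq V$. The pair $(a,S)$ has *level* $k$ if, for every Pauli string $P$ with support $S$ and every $\theta\in\mathbb R$, there is a schedule of depth at most $18000n\cdot5^k$ with
$$U(c)=e^{-i\theta a(c)P}\quad\text{for all }c\in\mathcal C .$$

**Lemma 4.5.** *(a) The pairs $(1,\{t\})$ and $(c_{st},\{s,t\})$ have level 0.*

*(b) If $(a,S)$ and $(b,S)$ have level $k$, then $(\lambda a+\mu b,S)$ has level $k+1$ for all $\lambda,\mu\in\mathbb R$.*

*(c) Let $(a,S)$ and $(b,T)$ have level $k$, and let $b$ take values in $\{0,\pm1\}$. If $S\triangle T\subseteq R\subseteq S\cup T$ and $|R\cap S\cap T|$ is odd, then $(ab,R)$ has level $k+1$.*

In particular, for $\{0,1\}$-valued functions on a support $\{t\}$, negation and conjunction each cost one level. Boolean circuits can thus be evaluated in the rotation angle of one qubit. The next lemma delivers the instance to that qubit, up to a sign, although the schedule does not know which edges are present.

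**Lemma 4.6.** *There are functions $s_{rt},\tau_t\colon\mathcal C\to\{0,\pm1\}$, for distinct $r,t\in V$, with the following properties. The value $s_{rt}(c)$ is non-zero exactly if $r$ and $t$ lie in the same component, and $\tau_t(c)$ is non-zero exactly if $t$ is not isolated. For every $e\in\binom V2$, the pairs*
$$(s_{rt},\{r,t\}),\qquad(s_{rt}c^t_e,\{t\}),\qquad(\tau_tc^t_e,\{t\})$$
*have level $O(\log^2n)$.*

## 5. Evaluation

We first bound the depth for a single instance from above and from below. We then treat all instances at once.

**Linear Depth**

**Theorem 5.1.** *Let $c$ be arbitrary real costs.*

*(a) If $w$ is admissible, every basis state is prepared at depth at most $3456n$.*

*(b) If $w_u=u$ for all $u$, every basis state is prepared at depth $2n$.*

*(c) Let the weights have distinct squares, with $w_o=0$. If $c_{ov}\ne0$ for some $v$, every basis state is prepared at depth $O(n)$. Otherwise, no basis state is prepared at any depth.*

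*Proof.* Let $x$ be the target. For (a), apply Proposition 4.3 with $A_u|+\rangle=|x_u\rangle$.

For (b), let $L=2n+1$ and $\varphi_u=2\pi u/L$. The Fejér kernel $K(\varphi)=|L^{-1}\sum_{j=0}^{L-1}e^{ij\varphi}|^2$ is even and has degree $2n$. It equals 1 at zero and vanishes at the other multiples of $2\pi/L$. Its $L$ translates by these multiples sum to 1. Hence,
$$g(\varphi)=\sum_{u=1}^n(-1)^{x_u}\big(K(\varphi-\varphi_u)-K(\varphi+\varphi_u)\big)$$
is odd and satisfies $|g|\le1$ and $g(\varphi_u)=(-1)^{x_u}$. Apply Lemma 4.1(b) with $\gamma_2=\pi/L$.

For (c), if $o$ is isolated, it undergoes only $X$-rotations and remains in $|+\rangle$. Suppose it is not. Local schedules act on $o$ by $X$-rotations, so the commutator of two of them acts trivially on $o$. Every element of $SU(2)$ is a commutator. By Proposition 4.3, we can thus apply any product gate on $V\setminus\{o\}$, and the identity on $o$, at depth $O(n)$.

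Use this to bring $V\setminus\{o\}$ into a basis state $|y\rangle$ with $h=\sum_vc_{ov}(-1)^{y_v}\ne0$. One layer with $\gamma_1=\pi/(4h)$, $\gamma_2=0$ and $\beta=(-1)^{x_o}\pi/4$ takes $o$ to $|x_o\rangle$ and leaves the other qubits in a product state. A second product gate takes them to their targets. $\square$

Parts (a) and (c) together cover the hypothesis of Theorem 5.5 of Naumann et al. (2025). They also show that its statement must exclude an isolated node of weight zero. Distinct squares cannot be dispensed with in general: on the edgeless graph, $w_u=w_v$ forces $x_u=x_v$, and $w_u=-w_v$ forces $x_u\ne x_v$.

The schedules in (a) and (b) are local, so they act in the same way on every subset of the qubits. Letting the $i$-th sub-problem select the $i$-th cluster of an optimal clustering, SQAOA is therefore optimal with certainty at depth $3456n$ and $2n$, respectively.

**Lower Bounds**

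**Lemma 5.2.** *Let $m>k$, and let $F_1,\dots,F_m\colon\mathbb R^k\times\mathbb R^r\to\mathbb R$ be real analytic with $F_i(\xi,0)\ne0$ for all $i$ and $\xi$. For almost all $(y_1,\dots,y_m)\in\mathbb R^{rm}$, no $\xi$ satisfies $F_i(\xi,y_i)=0$ for all $i$.*

**Theorem 5.3.** *Statements (a) and (b) hold for Lebesgue-almost all $w\in\mathbb R^n$.*

*(a) On the edgeless graph, preparing any basis state requires depth $p\ge n/2$.*

*(b) On the instance consisting of $\lfloor n/3\rfloor$ disjoint triangles of cost $-1$, with any remaining nodes isolated, SQAOA with plain measurement requires depth $p\ge\lfloor n/3\rfloor/3$ to be optimal with certainty.*

*(c) For $w_u=u$ and every $c\in\mathcal C$, some basis state requires depth $p\ge n/(3\log_2(39n^3))$.*

*Proof.* For (a), fix $x$, and let $F_u$ be the probability that qubit $u$ does not yield $x_u$. It is an analytic function of $w_u$ and the $2p$ relevant parameters, and it equals $1/2$ at $w_u=0$. Apply Lemma 5.2 with $m=n$.

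For (b), an optimal clustering separates the nodes of every triangle. Let $F_i$ be the probability that the first sub-problem gives outcome 0 to at least two nodes of triangle $i$. It is analytic in the $3p$ parameters and the three weights of the triangle. If these weights vanish, the state of the triangle is invariant under $X^{\otimes3}$. Complementary outcomes are then equally likely, so $F_i=1/2$. Apply Lemma 5.2 with $m=\lfloor n/3\rfloor$.

For (c), suppose that every basis state is prepared at depth $p$. We may assume $p\le n$. The three Hamiltonians have integer spectra and norms at most $n^2$. Round every parameter, modulo $2\pi$, to a uniform grid of $39pn^2$ points. This moves the final state by at most $3\pi/39<1/4$, so the target retains probability greater than $1/2$. Distinct targets thus have distinct rounded schedules, and $2^n\le(39n^3)^{3p}$. $\square$

Naumann et al. leave open whether optimality can be guaranteed without the local field. For plain measurement, the proof of (b) shows that it cannot: one negative triangle then fails with probability at least $1/2$ at every depth.

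**One Schedule for All Instances** A *rule* is a map $x\colon\mathcal C\to\{0,1\}^V$. A schedule *realizes* it if it prepares $x(c)$ for every $c\in\mathcal C$. The *circuit depth* of a rule is the least depth of a Boolean circuit of fan-in two that computes it from the bits $[c_e=1]$ and $[c_e=-1]$.

**Theorem 5.4.** *Let $w$ be admissible. A rule $x$ is realized by some schedule if and only if, for every $c\in\mathcal C$:*

1. *$x_t(c)=x_t(c^t)$ for all $t\in V$;*
2. *every component of $c$ contains a node $r$ with $x_r(c)=x_r(-c)$.*

*In this case, depth $2^{O(\Lambda+\log^2n)}$ suffices, where $\Lambda$ is the circuit depth of $x$.*

*Proof.* Condition 1 is necessary because $U(c)$ is a tensor product of unitaries $U_K(c)$ over the components $K$, each depending only on the costs within $K$.

For Condition 2, let $\Theta$ be the antiunitary operator on $K$ given by complex conjugation followed by $\bigotimes_{u\in K}Y_u$. Conjugation by $\Theta$ negates $i$, $X_u$ and $Z_u$, so
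$$U_K(-c)=\Theta\,U_K(c)\,\Theta^{-1}.$$
Up to phases, $\Theta$ exchanges $|+\rangle^{\otimes K}$ with $|-\rangle^{\otimes K}$ and complements basis states. Hence, $U_K(c)$ maps $|-\rangle^{\otimes K}$ to the basis state complementary to $x(-c)|_K$. By unitarity, this state differs from $x(c)|_K$, which is Condition 2.

Now assume both conditions. For $y\in\mathcal C$, let $\rho_t(y)$ be the least node $r$ in the component of $t$ with $x_r(y)=x_r(-y)$. For all $r,t\in V$, define
$$F_{rt}(y)=x_t(y)\cdot[\rho_t(y)=r].$$
We have $\rho_t(-y)=\rho_t(y)$ and $F_{tt}(-y)=F_{tt}(y)$. Connectivity can be computed by repeated squaring, so $F_{rt}$ has circuit depth $O(\Lambda+\log^2n)$. The node $\rho_t(c^t)$ is the same for all $t$ in a component of $c$, and we call it the *root* of that component.

Let $y$ be one of the functions $\pm s_{rt}c^t$ or $\tau_tc^t$ of $c$. By Lemmata 4.5 and 4.6, the bits $(y_e^2\pm y_e)/2$ have level $O(\log^2n)$ on $\{t\}$. Evaluating the circuits gate by gate, $F_{rt}(y)$ and $F_{tt}(y)$ have level $O(\Lambda+\log^2n)$ on $\{t\}$. For $r\ne t$ and $y=s_{rt}c^t$, set
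$$a_0=\frac{F_{rt}(y)+F_{rt}(-y)}2,\qquad a_1=s_{rt}\,\frac{F_{rt}(y)-F_{rt}(-y)}2 .$$
By Lemma 4.5, $(a_0,\{t\})$ and $(a_1,\{r,t\})$ also have level $O(\Lambda+\log^2n)$. Consider the gate
$$\Gamma_{rt}=e^{-i\frac\pi2a_0X_t}\,e^{-i\frac\pi2a_1Z_rX_t}.$$

- If $r$ is not the root of the component of $t$, then $F_{rt}(\pm y)=0$. For $s_{rt}=\pm1$, this holds because $y=\pm c^t$. For $s_{rt}=0$, it holds because $\rho_t(0)=t\ne r$. Thus, $\Gamma_{rt}$ is the identity.
- If $r$ is that root, then $s_{rt}=\pm1$ and $a_0+a_1=F_{rt}(c^t)=x_t(c)$. Provided qubit $r$ is in state $|0\rangle$, the gate flips qubit $t$ exactly if $x_t(c)=1$, up to a phase.

The schedule has three stages. The first maps $|+\rangle^{\otimes n}$ to $|\mathbf0\rangle$, by Proposition 4.3. The second applies all gates $\Gamma_{rt}$. It never flips a root, so it sets every other qubit $t$ to $x_t(c)$. The third applies $\exp(-i\frac\pi2F_{tt}(\tau_tc^t)X_t)$ for all $t$. We always have $\tau_tc^t=\pm c^t$, since $c^t=0$ if $t$ is isolated. As $F_{tt}$ is even, this stage flips exactly the roots $t$ with $x_t(c)=1$.

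We have used $O(n^2)$ rotations of level $O(\Lambda+\log^2n)$, which gives the depth bound. $\square$

**Lemma 5.5.** *There is a rule $x$ of circuit depth $O(n)$ that satisfies Condition 1 and has the following property. For every $c\in\mathcal C$ and every component $K$, the set $A_K=\{u\in K: x_u(c)=0\}$ contains $\min K$ and satisfies*
$$W(A_K)+M(K\setminus A_K)=M(K).$$

**Theorem 5.6.** *For admissible $w$, there is a schedule of depth $2^{O(n)}$, depending only on $n$ and $w$, with the following property. If SQAOA uses this schedule in every sub-problem, it returns an optimal clustering with certainty for every graph on $V$ with costs $\pm1$.*

*Proof.* The rule of Lemma 5.5 satisfies Condition 2 with $r=\min K$. By Theorem 5.4, it is realized at depth $2^{O(n)}$.

Let $R\ne\emptyset$ be the set of undecided nodes. Obtain $c_R$ from $c$ by setting all entries not contained in $R$ to zero. The circuit of the sub-problem is the tensor factor of $U(c_R)$ on $R$. With certainty, its new cluster is therefore the union $A$ of the sets $A_K$ over the components $K\subseteq R$ of $c_R$. This set is non-empty, and additivity gives
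$$W(A)+M(R\setminus A)=M(R).$$
After $n-1$ sub-problems, at most one node remains. Summing these identities shows that the values $W$ of the clusters add up to $M(V)$. $\square$

The exponential depth is unavoidable under a natural complexity assumption. Komusiewicz & Uhlmann (2012) reduce 3-SAT with $m$ clauses to correlation clustering on complete graphs with $O(m)$ nodes. Schedules as in Theorem 5.6 of depth $2^{o(n)}$ would thus give non-uniform quantum circuits of size $2^{o(m)}$ for 3-SAT.

## 6. Conclusion

For admissible weights, we replace the infinite-depth guarantee of SQAOA by an exact guarantee at linear depth. For almost all weights, this order is optimal in the worst case. We also determine which rules on unweighted instances a single schedule can realize, and obtain one schedule of exponential depth that solves all of them.

Two directions remain open. The first is quantitative: for $w_u=u$, a logarithmic factor separates our bounds, and for general weights we have not optimized the constant. The second concerns robustness. The angle $\theta$ in Lemma 4.2 can be large when weights are close, and we make no claim about noise or about finding our schedules by training.

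## Impact Statement

This article proves mathematical statements about an existing algorithm. We see no societal consequences specific to it.

## A. Additional Proofs

*Proof of Lemma 4.1.* We use the Fejér–Riesz theorem: a non-negative trigonometric polynomial of degree at most $p$ equals $|b(e^{i\varphi})|^2$ for a polynomial $b$ of degree at most $p$. If its Fourier coefficients are real, $b$ can be chosen with real coefficients.

Let $v(z)=\sum_{j=0}^pv_jz^j$, with $v_j\in\mathbb C^2$, have norm 1 on the unit circle. Suppose that it has one of two types:

- (I) $v_j\in\mathbb R\oplus i\mathbb R$ for all $j$;
- (II) $Xv(z)=z^pv(1/z)$.

For $p\ge1$, the top Fourier coefficient of $\|v\|^2$ gives $\langle v_0|v_p\rangle=0$. Hence, there is a $\beta$ such that $v_0$ is a multiple of $B(\beta)|0\rangle$ and $v_p$ is a multiple of $B(\beta)|1\rangle$. For type (I), this holds because the pairs $B(\beta)|0\rangle,\ iB(\beta)|1\rangle$ run through all orthonormal bases of $\mathbb R\oplus i\mathbb R$, up to sign. For type (II), it holds because $v_p=Xv_0$ and $\langle v_0|X|v_0\rangle=0$.

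Therefore,
$$v'(z)=\operatorname{diag}(1,z^{-1})\,B(-\beta)\,v(z)$$
is a polynomial of degree at most $p-1$ with norm 1 on the circle. It has the same type, with $p-1$ in place of $p$. For (I), note that $B(-\beta)$ preserves $\mathbb R\oplus i\mathbb R$. For (II), use $X\operatorname{diag}(1,z^{-1})=z^{-1}\operatorname{diag}(1,z)X$.

We iterate and use $\operatorname{diag}(1,e^{i\varphi})=e^{i\varphi/2}C(\varphi)$ to obtain
$$v(e^{i\varphi})=e^{ip\varphi/2}B(\beta_p)C(\varphi)\cdots B(\beta_1)C(\varphi)\,v_* .$$
Here, $v_*=B(\beta_0)|0\rangle$ for some $\beta_0$ in type (I), and $v_*$ equals $|+\rangle$ up to a phase in type (II).

For (a), write $1-|f|^2=|b|^2$ with $b$ real of degree at most $2k$. Take $p=2k$ and $v(e^{i\varphi})=(e^{ik\varphi}f(\varphi),\,ib(e^{i\varphi}))$, which has type (I).

For (b), write $(1+g)/2=|b|^2$ with $b$ of degree at most $k$. Take $p=k$ and $v(z)=(b(z),\,z^kb(1/z))$. It has type (II), and it has norm 1 because $g$ is odd. $\square$

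*Proof of Lemma 4.2.* Set
$$N=2m,\qquad d=24N,\qquad D=2d+1,\qquad \sigma^2=\frac1D\sum_{j=-d}^dj^2=\frac{d(d+1)}3,\qquad\Delta=\frac6\sigma .$$
For a given $\theta$, let $\psi_1,\dots,\psi_N\in\mathbb R/2\pi\mathbb Z$ be the points $\pm\theta w_u$. We work in the space of trigonometric polynomials of degree at most $d$, with the normalized $L^2$ inner product. Define the unit vectors
$$e_\mu(\varphi)=\frac1{\sqrt D}\sum_{j=-d}^de^{ij(\varphi-\psi_\mu)},\qquad h_\mu(\varphi)=\frac1{\sigma\sqrt D}\sum_{j=-d}^d(-ij)\,e^{ij(\varphi-\psi_\mu)} .$$
They satisfy $\langle e_\mu|h_\mu\rangle=0$ and, for every $r$ in the space,
$$r(\psi_\mu)=\sqrt D\,\langle e_\mu|r\rangle,\qquad r'(\psi_\mu)=\sigma\sqrt D\,\langle h_\mu|r\rangle .$$
Let $\Pi$ be the orthogonal projection onto the span of $e_1,\dots,e_N$. Call $\mu$ *good* if $\|\Pi h_\mu\|^2\le1/2$ and all other points are at distance at least $\Delta$ from $\psi_\mu$.

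*Step 1: For some $\theta$, more than half of the points are good.* Let $t=1/8$ and
$$T=\sum_\mu\big(|e_\mu\rangle\langle e_\mu|+t\,|h_\mu\rangle\langle h_\mu|\big).$$
Then $\operatorname{tr}T^2=N(1+t^2)+\sum_{\mu\ne\nu}\Phi(\psi_\mu-\psi_\nu)$, where
$$\Phi(\psi_\mu-\psi_\nu)=|\langle e_\mu|e_\nu\rangle|^2+2t|\langle e_\mu|h_\nu\rangle|^2+t^2|\langle h_\mu|h_\nu\rangle|^2 .$$
Since $\operatorname{tr}(\Pi-T)^2\ge0$ and $\operatorname{tr}\Pi\le N$, we have
$$N+t\sum_\mu\|\Pi h_\mu\|^2=\operatorname{tr}(\Pi T)\le\frac{N+\operatorname{tr}T^2}2 .$$
Thus, at most $Nt+t^{-1}\sum_{\mu\ne\nu}\Phi(\psi_\mu-\psi_\nu)$ indices have $\|\Pi h_\mu\|^2>1/2$. The number of indices that are not good is therefore at most
$$\frac N8+\sum_{\mu\ne\nu}\Big(8\,\Phi(\psi_\mu-\psi_\nu)+[\operatorname{dist}(\psi_\mu,\psi_\nu)<\Delta]\Big).\tag{1}$$

By Parseval's identity, the three squared inner products have means $1/D$, $1/D$ and $\sum_jj^4/(D^2\sigma^4)\le3/D$ over the circle. The mean of $8\Phi$ is hence at most $8(1+2t+3t^2)/D\le5.2/d$. The mean of the indicator is $\Delta/\pi\le3.4/d$.

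By admissibility, each difference $\psi_\mu-\psi_\nu$ is a fixed non-zero multiple of $\theta$. As $J\to\infty$, the average of (1) over $\theta\in[0,J]$ thus converges to a limit of at most
$$N/8+8.6N^2/d<N/2 .$$
So (1) is smaller than $N/2$ on a set of positive measure. We choose $\theta$ in this set, avoiding the countably many values for which two points coincide.

The reflection $\varphi\mapsto-\varphi$ is a unitary operator that permutes the $e_\mu$ and, up to sign, the $h_\mu$. Hence, $\theta w_u$ is good if and only if $-\theta w_u$ is good. Let $S$ be the set of these $u$. Then $|S|>m/2$.

*Step 2: Localized interpolation polynomials.* For good $\mu$, let $r=(I-\Pi)h_\mu$ and $q=\|r\|^2\ge1/2$. Then $r$ vanishes at all $N$ points, and
$$r'(\psi_\mu)=\sigma\sqrt D\,q,\qquad|r|\le\sqrt{Dq},\qquad|r'|\le\sigma\sqrt{Dq}.$$
Define
$$\ell_\mu(\varphi)=\frac{i\,r(\varphi)}{r'(\psi_\mu)\,\big(e^{i(\varphi-\psi_\mu)}-1\big)} .$$
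This is a trigonometric polynomial with frequencies in $[-d,d-1]$. It equals 1 at $\psi_\mu$ and 0 at all other points, good or not.

At distance $\delta\in(0,\pi]$ from $\psi_\mu$, we have $|r|\le\sqrt{Dq}\min\{1,\sigma\delta\}$. Therefore,
$$|\ell_\mu|^2\le2\left(\frac{\min\{\delta,1/\sigma\}}{2\sin(\delta/2)}\right)^2\le\min\Big\{2.1,\ \frac{\pi^2}{2\sigma^2\delta^2}\Big\}.$$
The first bound on the right uses that the quotient is maximal at $\delta=1/\sigma<1/27$. The second uses $2\sin(\delta/2)\ge2\delta/\pi$.

Fix $\varphi$. At most one good point is at distance less than $\Delta/2$ from it. In each of the two directions, the $k$-th of the remaining good points is at distance at least $(k-\frac12)\Delta$. Consequently,
$$\sum_{\mu\text{ good}}|\ell_\mu(\varphi)|^2\le2.1+\frac{\pi^2}{36}\sum_{k\ge1}\frac1{(k-1/2)^2}=2.1+\frac{\pi^4}{72}<4 .$$

*Step 3: A convex combination.* Let $s=\frac14\sum_{\mu\text{ good}}|\ell_\mu|^2$, which takes values in $[0,1]$. For good $\mu$, let
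$$k_\mu=\tfrac14|\ell_\mu|^2(3-4s)^2\ge0 .$$
Writing $s=\sin^2\eta$ shows that $\sum_\mu k_\mu=s(3-4s)^2=\sin^23\eta\le1$. At a good point, $s=1/4$. Thus, $k_\mu$ equals 1 at $\psi_\mu$ and 0 at all other points. Its degree is at most $3(2d-1)=288m-3$.

For $u\in S$ and $\psi_\mu=\pm\theta w_u$, set $\zeta_\mu=e^{\mp i\alpha_u}$. The polynomial
$$\tilde f=\Big(1-\sum_{\mu\text{ good}}k_\mu\Big)+\sum_{\mu\text{ good}}\zeta_\mu k_\mu$$
is everywhere a convex combination of numbers of modulus 1. It equals $\zeta_\mu$ at each good point and 1 at the other points. Hence, $f(\varphi)=\frac12\big(\tilde f(\varphi)+\overline{\tilde f(-\varphi)}\big)$ has real Fourier coefficients and all the required properties. $\square$

*Proof of Lemma 4.5.* (a) The first claim follows from Proposition 4.3. For the second, observe that
$$4c_{st}Z_sZ_t=H_c-X_sH_cX_s-X_tH_cX_t+X_sX_tH_cX_sX_t .$$
The four terms commute. Thus, $e^{-i\theta c_{st}Z_sZ_t}$ is a product of four layers $e^{\mp i\theta H_c/4}$, interleaved with five product gates that do not depend on $c$. A change of basis from $Z_sZ_t$ to $P$ can be absorbed into the outer two gates. The depth is at most $5\cdot3456n+4\le18000n$.

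(b) Concatenate the two schedules.

(c) Let $P_R$ be a Pauli string with support $R$. We choose strings $P$ and $Q$ with supports $S$ and $T$ as follows. On $S\setminus T$ and $T\setminus S$, respectively, they agree with $P_R$. On $(S\cap T)\setminus R$, both equal $Z$. At each node of $R\cap S\cap T$, they are the two Pauli matrices different from that of $P_R$. The number of these nodes is odd, so $P$ and $Q$ anticommute, and $-iQP=\pm P_R$.

Let $E=e^{-i\pi bQ/4}$. If $b(c)=\pm1$, then $EPE^{-1}=-ibQP$ and $E^{-1}PE=ibQP$. If $b(c)=0$, then $E=I$. In both cases,
$$E\,e^{-i\theta aP}\,E^{-2}\,e^{i\theta aP}\,E=e^{-2i\theta ab(-iQP)} .$$
The left-hand side consists of five rotations of level $k$, and $\theta$ is arbitrary. $\square$

*Proof of Lemma 4.6.* For $\{0,\pm1\}$-valued $a$ and $b$ and distinct nodes $r,u,t$, Lemma 4.5(c) gives the following operations, each at the cost of at most two levels:

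- (i) $(a,\{t\})$ and $(b,\{t\})$ give $(ab,\{t\})$;
- (ii) $(a,\{r,t\})$ and $(b,\{t\})$ give $(ab,\{r,t\})$;
- (iii) $(a,\{r,t\})$ and $(b,\{r,t\})$ give $(ab,\{t\})$;
- (iv) $(a,\{r,u\})$ and $(b,\{u,t\})$ give $(ab^2,\{r,t\})$.

For (iv), first form $(ab,\{r,u,t\})$, and then multiply by $(b,\{u,t\})$ again.

The function $a+(1-a^2)b$ equals $a$ where $a\ne0$, and $b$ elsewhere. On a common support of size one or two, it costs $O(1)$ levels by (i)–(iii) and Lemma 4.5(b). Using a balanced tree, selecting the first non-zero value among at most $n$ functions thus costs $O(\log n)$ levels. The result is 0 if all values vanish.

Let $s^{(0)}_{rt}=c_{rt}$. Let $s^{(k+1)}_{rt}$ be the first non-zero value among
$$s^{(k)}_{rt}\quad\text{and}\quad s^{(k)}_{ru}\big(s^{(k)}_{ut}\big)^2\ \text{ for }u\notin\{r,t\}.$$
By induction, $s^{(k)}_{rt}$ is non-zero exactly if $r$ and $t$ are at distance at most $2^k$. By (iv), it has level $O(k\log n)$ on $\{r,t\}$. We set $s_{rt}=s^{(\lceil\log_2n\rceil)}_{rt}$.

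Now start from the pair $(c_e,e)$. By (iv), a node $u$ of the support can be replaced by a node $u'$ outside it. This multiplies the function by $s_{uu'}^2$, the indicator that $u$ and $u'$ lie in the same component. At most two replacements turn the support into $\{r,t\}$. Multiplying by $s_{rt}$ with (iii), we obtain $s_{rt}c_e$ times these indicators on the support $\{t\}$. If $s_{rt}c_e\ne0$, the indicators all equal 1 exactly if $e$ lies in the component of $t$. The function obtained is therefore $s_{rt}c_e^t$.

Finally, let $\tau_t$ be the first non-zero value among the $s_{rt}$ with $r\ne t$. Then $\tau_tc^t_e$ is the first non-zero value among the $s_{rt}c_e^t$, and so has level $O(\log^2n)$ on $\{t\}$. $\square$

*Proof of Lemma 5.2.* Suppose that $F_i(\xi,y_i)=0$ for all $i$. The analytic function $F_i(\xi,\cdot)$ is not identically zero, so it vanishes at $y_i$ to finite order. Hence, there are multi-indices $\kappa_i$ such that
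$$\partial_y^{\kappa_i}F_i(\xi,y_i)=0\quad\text{and}\quad\nabla_y\partial_y^{\kappa_i}F_i(\xi,y_i)\ne0\qquad\text{for all }i .$$
For fixed $\kappa_1,\dots,\kappa_m$, these conditions define a submanifold of $\mathbb R^k\times\mathbb R^{rm}$ of codimension $m$, since the non-zero gradients involve disjoint sets of variables. Its dimension is $k+rm-m<rm$, so its projection to $\mathbb R^{rm}$ has measure zero. There are only countably many choices of multi-indices. $\square$

*Proof of Lemma 5.5.* Fix a linear order on the subsets of $V$. Given $c$ and $t$, let $K$ be the component of $t$, and evaluate $W$ and $M$ for the instance $c^t$. Let $A^*$ be the first set that contains $\min K$ and satisfies
$$W(A^*)+M(V\setminus A^*)=M(V).$$
Such a set exists, since the cluster of $\min K$ in an optimal clustering is one. Set $x_t(c)=0$ if $t\in A^*$, and $x_t(c)=1$ otherwise.

Condition 1 holds by construction. The set $A^*$ is the same for all $t\in K$, so $A_K=A^*\cap K$. As $c^t$ vanishes outside $K$, the displayed identity is equivalent to $W(A_K)+M(K\setminus A_K)=M(K)$.

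It remains to bound the circuit depth. The entries of $c^t$ and the bits $[r=\min K]$ are computed at depth $O(\log^2n)$ by repeated squaring. We represent an integer $z\in[-n^2,n^2]$ by the bits $[z\ge k]$. Adding or comparing two such integers takes depth $O(\log n)$, and the maximum of $J$ of them takes depth $O(\log J)$. All values $W(A)$ are thus available at depth $O(\log^2n)$.

For $A\ne\emptyset$, we have
$$M(A)=\max\big\{W(A_0)+M(A_1)+M(A_2)\big\},$$
where the maximum ranges over the partitions of $A$ into three possibly empty parts with $|A_1|,|A_2|\le|A|/2$. Indeed, every term is the value of some clustering of $A$. Conversely, list the clusters of an optimal clustering, and let $A_0$ be the first at which the cumulative size exceeds $|A|/2$. Take for $A_1$ and $A_2$ the unions of the earlier and the later clusters.

The maximum has at most $3^{|A|}$ terms, so one step of the recursion adds depth $O(|A|+\log n)$. The sizes at least halve in each step. All values $M(A)$ are therefore computed at depth $O(n+\log^2n)=O(n)$. Selecting the first suitable set among $2^n$ candidates adds depth $O(n)$. $\square$
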